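# The Price of Truncation in Online Kernel Regression: Matching Polynomial-Time Regret Bounds under Continuous LWE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust online support vector regression truncates its loss in order to resist outliers. We ask how much regret this costs an efficient learner. Our upper bounds are attained by randomized algorithms and hold for every bounded kernel. Our lower bounds assume that continuous learning with errors is exponentially hard, and they hold for the Gaussian kernel when the input dimension may grow with the horizon $T$. For labels with bounded conditional density, the best polynomial-time regret of the truncated ε-insensitive pinball loss is of order exactly $T/\log^2T$, although about $\sqrt T$ is possible with unlimited computation. The same rate holds for every non-convex unimodal piecewise linear loss. For a piecewise smooth truncated loss whose first discontinuous derivative has order $m$, the rate is $T/\log^{m+1}T$. For the truncated squared loss, the rate is $T/\log^2T$ even with arbitrary labels. More generally, for Lipschitz losses that approach a cap at least quadratically fast, the regret is governed by the Fourier transform of the loss at frequencies of order $\log T$. If such a loss is bounded and analytic in a strip, regret $O(\sqrt{T\log T})$ is attained in polynomial time.

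**Keywords:** online learning; kernel regression; non-convex loss function; regret; computational lower bound

**MSC:** 68Q32; 68Q17; 62G35

## 1. Introduction

Support vector regression (SVR) on a data stream must cope with asymmetric noise and with outliers. Shan et al. [1] address both with the truncated ε-insensitive pinball loss (TIPL)

$$\rho_{\rm TIP}(u)=\min\{\delta-\varepsilon,\ \max\{-\tau u-\varepsilon,\ u-\varepsilon,\ 0\}\},\qquad 0\le\varepsilon<\delta,\quad \tau>0. \tag{1}$$

They run online gradient descent on the regularized loss $\frac12\|f\|_{\mathcal H}^2+C_{\rm reg}\,\rho_{\rm TIP}(f(x)-y)$. Following [2], they state a dimension-free $O(T^{-1/2})$ bound on the average regret. That bound requires the algorithm's own residuals to avoid two intervals next to the truncation points, which cannot be checked in advance.

Two questions arise. Can some efficient algorithm do without such a condition? How does the answer depend on the loss? The obstacle is not statistical, since regret $\sqrt T$, up to logarithms, is attainable for Lipschitz losses when computation is unlimited [3].

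This study answers both questions. All lower bounds are conditional on Assumption 1, the exponential hardness of continuous learning with errors (CLWE), and let the dimension grow with $T$. The main contributions are as follows.

1. We determine the optimal polynomial-time regret of the standard truncated losses up to constant factors (Table 1 and Corollary 1). For labels with bounded density, unimodal piecewise linear losses obey a dichotomy. Convex ones admit regret $O(\sqrt T)$, and all others have optimal regret of order $T/\log^2T$.
2. For every saturating loss (Definition 1), we bound the average regret above and below by powers of its Fourier tail (Theorems 2 and 4). Regret $O(T^{1-c})$ is possible only if the loss is analytic in a strip. In that case a new algorithm attains $O(\sqrt{T\log T})$.
3. For every fixed $C_{\rm reg}>0$, each polynomial-time algorithm has regret $\Omega(T/\log^3T)$ for the regularized objective of [1] on some stream (Theorem 5). Some condition on the data is therefore unavoidable. For the unregularized loss, we give a sufficient one that involves only the comparator (Theorem 3).

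**Table 1.** Polynomial-time regret. Lower bounds use Assumption 1. "Noisy" means that the labels have bounded conditional density.

| Loss | Streams | Regret |
|---|---|---|
| TIPL, Canal, any non-convex unimodal piecewise linear loss | noisy | $\Theta(T/\log^2T)$ |
| The same losses | arbitrary | $\Omega(T/\log^{3/2}T)$ and $O(T/\log T)$ |
| Truncated squared | noisy or arbitrary | $\Theta(T/\log^2T)$ |
| Hampel, Andrews | noisy | $\Theta(T/\log^3T)$ |
| Tukey biweight | noisy | $\Theta(T/\log^4T)$ |
| Welsch, Geman–McClure | arbitrary | $O(\sqrt{T\log T})$ |

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 presents the algorithms and their regret. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Literature Review

### 2.1. Robust Loss Function

Existing guarantees for non-convex robust regression usually rely on a statistical model, as in the landscape analysis of [4] and the online kernel analysis of [5].

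Without a model, excess risk $\alpha$ for a Lipschitz loss over a Hilbert ball can be reached in time $\exp(\tilde O(\alpha^{-2}))$ [6,7]. The closest work to ours is that of Shalev-Shwartz, Shamir and Sridharan [8], who approximate the loss by a polynomial and learn in a larger kernel space. For a sigmoid of slope $L$, they use time and sample size $(L/\alpha)^{O(L)}$. The same method gives time $\exp(O(1/\alpha))$ for a rectified linear unit [9]. Our upper bound for noisy TIPL corresponds to time $\exp(O(\alpha^{-1/2}))$.

The hardness result of [8] concerns growing $L$, and that of [7] concerns learners that must output a linear function. CLWE was introduced in [10] and related to ordinary LWE in [11]. It has been used to prove hardness for periodic neurons [12] and for Gaussian agnostic learning [13]. We borrow from these papers the idea of hiding a periodic signal in the labels. Under Gaussian inputs, $L^1$ polynomial approximation is known to govern statistical query complexity [14]. Our results are a distribution-free analogue, with bandwidth in place of degree.

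### 2.2. Online Learning Algorithm

Gradient descent has regret $O(\sqrt T)$ for convex losses [15]. For non-convex losses, this rate is known given a global optimization oracle [16] or hidden convexity [17].

Our algorithm combines four known ideas:

- the polynomial lifting of [8];
- experts that guess the update rounds of a mistake-bounded learner [18];
- second-order bounds for matrix exponential weights [19];
- best responses to a defensive forecast [20,21].

Their combination removes the loss in sample size that lifting normally causes.

## 3. Related Work

### 3.1. Robust Loss Function

Every regression loss $\rho:\mathbb R\to[0,\infty)$ below is Lipschitz. We write $\hat\varphi(\omega)=\int\varphi(u)e^{-i\omega u}du$.

**Definition 1.**

(a) A loss is *saturating* if $\rho=\rho_\infty-\varphi$, where $\rho_\infty$ is a constant, $\varphi\not\equiv0$ and $0\le\varphi(u)\le C(1+|u|)^{-2}$. Its *Fourier tail* is $S(\Omega)=\sup_{\omega\ge\Omega}|\hat\varphi(\omega)|$.

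(b) A saturating loss is *truncated of order $m\ge1$* if $\varphi$ has compact support, is smooth on each of finitely many closed intervals covering $\mathbb R$, and $m$ is the lowest order of a derivative that jumps.

(c) A loss is *polygonal* if it is piecewise linear with finitely many knots, vanishes at $0$, is monotone on each half-line, and is not identically zero on either. A knot is *convex* or *concave* according as the slope rises or falls there.

TIPL is polygonal and truncated of order 1. The truncated squared loss $\min\{u^2,\delta^2\}$ has order 1, the Hampel and Andrews losses have order 2, and Tukey's biweight has order 3.

### 3.2. Online SVR

Let $k$ be a kernel with $k(x,x)\le1$, and let $\mathcal H_B$ be the ball of radius $B$ in its Hilbert space $\mathcal H$. The horizon $T\ge2$ is known.

In round $t$, the learner receives $x_t$ and chooses a distribution $\pi_t$ on $\mathbb R$. A label $y_t\in[-T,T]$ is then fixed, and the prediction is drawn from $\pi_t$. The regret against $f$ is

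$$\mathrm{Reg}_T(f)=\sum_{t=1}^T\Big[\mathbb E_{a\sim\pi_t}\rho(a-y_t)-\rho(f(x_t)-y_t)\Big].$$

An *arbitrary* stream may be chosen adaptively. A stream is *noisy* if $y_t$, given the past, $x_t$ and $\pi_t$, has density at most a constant $\Gamma$. The regret on a class of streams is the supremum of $\mathbb E\,\mathrm{Reg}_T(f)$ over the class and over fixed $f\in\mathcal H_B$.

An algorithm runs in *polynomial time* if it uses $(Td)^{O(1)}$ operations on inputs in $\mathbb R^d$. We use the usual conventions of real arithmetic. Kernel values are available, as are values and Taylor coefficients of the loss and its smoothings to accuracy $1/T$. Constants may depend on $\rho$, $B$ and $\Gamma$, but never on $T$ or $d$.

### 3.3. Continuous Learning with Errors

For real $D\ge26$, put $d=\lfloor D/26\rfloor$. A sample is a pair $(x,\zeta)$ with $x\sim N(0,I_d/D)$ and $\zeta\in\mathbb R/2\pi\mathbb Z$.

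- In the *null* case, $\zeta$ is uniform and independent of $x$.
- In the *planted* case, $\zeta=D\langle\mathbf v,x\rangle+e$, where $e\sim N(0,1)$ and $\mathbf v$ is a hidden uniformly random unit vector.

**Assumption 1.** *There is $c_0>0$ such that, for all large $D$, no algorithm with running time $e^{c_0D}$, even with advice, distinguishes the two cases with advantage $1/3$.*

In the notation of [10], this is CLWE with $\gamma=\sqrt{D/2\pi}\ge2\sqrt d$ and noise parameter $(2\pi)^{-1/2}$. In this range, [10] gives a polynomial-time quantum reduction from worst-case lattice problems with polynomial approximation factors. Assumption 1 is the exponential-time form of that hardness.

We discard samples with $\|x\|>1$, which have probability at most $1/26$. Only the following facts are then used, with $\beta=e^{-1/2}\ge1/2$:

$$\mathbb E[e^{i\zeta}\mid x]=\begin{cases}0&\text{(null)},\\ \beta e^{iD\langle\mathbf v,x\rangle}&\text{(planted)},\end{cases}\qquad \|x\|\le1,\qquad \mathbb E\langle\mathbf v,x\rangle^2\le\frac2D. \tag{2}$$

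## 4. Online Kernel Regression Based on Analytic Surrogate Losses

### 4.1. Band-Limited Surrogates and Their Properties

Fix two even real Schwartz functions $J$ and $K$ with Fourier transforms supported in $[-1,1]$. Let $J$ be a probability density, and let $\hat K=1$ on $[-\frac12,\frac12]$. Write $J_\Omega(u)=\Omega J(\Omega u)$, and define $K_\Omega$ likewise.

**Property 1.** *If $g$ is $\rho*J_\Omega$ or $\rho*K_\Omega$, then $g$ is entire and $|g'(z)|\le Ce^{\Omega|\operatorname{Im}z|}$.*

**Proof.** We have $g'=\rho'*J_\Omega$, and $\rho'$ is bounded. The Plancherel–Pólya inequality [22] gives $\int|J(u+iv)|du\le e^{|v|}\int|J(u)|du$. The same applies to $K$. □

**Property 2.**

(a) *$\|\rho-\rho*J_\Omega\|_\infty$ and $\|\rho-\rho*K_\Omega\|_\infty$ are $O(1/\Omega)$.*

(b) *If $\rho(u)-Cu^2$ is concave for some $C$, then $\rho*J_\Omega\le\rho+O(\Omega^{-2})$.*

(c) *If the distribution $\rho^{(m+1)}$ is a finite measure, then $\|\rho-\rho*K_\Omega\|_1=O(\Omega^{-m-1})$.*

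(d) *If $\rho$ is saturating, then $\|\rho-\rho*K_\Omega\|_\infty=O(S(\Omega/2)^{1/2})$.*

**Proof.** Part (a) follows from the Lipschitz bound. Part (b) is Jensen's inequality, since $J_\Omega$ has mean zero and variance $O(\Omega^{-2})$.

For (c), the remainder in the degree-$m$ Taylor expansion of $\rho(u-s)$ about $u$ has $L^1(du)$ norm $O(|s|^{m+1})$. Integrate against $K_\Omega(s)$, whose moments of positive order vanish.

For (d), put $S=S(\Omega/2)$ and let $\Omega'\ge\Omega$. The spectrum of $\rho*K_{\Omega'}-\rho*K_\Omega$ lies in $\Omega/2\le|\omega|\le\Omega'$. Fourier inversion and (a) give $\|\rho-\rho*K_\Omega\|_\infty=O(\Omega'S+1/\Omega')$. Take $\Omega'=S^{-1/2}$ if this is at least $\Omega$, letting $\Omega'\to\infty$ when $S=0$. Otherwise, use (a) directly. □

### 4.2. The Online Algorithm

Fix $\mu\in(0,1]$. An *expert* $e$ is a list of at most $\mu^{-2}$ pairs $(i,\sigma)\in\{1,\dots,T\}\times\{\pm1\}$. The set $\mathcal E_\mu$ of experts has size at most $(2T+1)^{1/\mu^2}$. In round $t$, expert $e$ outputs

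$$h_t^e=\operatorname{clip}_{[-1,1]}\Big(\mu\sum_{(i,\sigma)\in e,\ i\le t}\sigma\,k(x_i,x_t)\Big).$$

**Lemma 1.** *For every $f\in\mathcal H_B$ and every input sequence, some expert satisfies $|f(x_t)/B-h_t^e|\le\mu$ for all $t$.*

**Proof.** Start from $q=0$. In round $t$, as long as $|f(x_t)/B-q(x_t)|>\mu$, add $\sigma\mu k(x_t,\cdot)$ to $q$, where $\sigma$ is the sign of this difference. Each addition lowers $\|f/B-q\|^2$ by more than $\mu^2$, so there are at most $\mu^{-2}$ additions. Let $e$ list them. Clipping cannot increase the error. □

Now let $Y$ be a finite label set, and let $0<w\le B$. Suppose that each $\ell(\cdot,y)$ is real on $[-B,B]$, and is holomorphic and bounded by 1 within distance $w$ of that interval. By Cauchy's estimate, for $h\in[-1,1]$ and $|u|<1$,

$$\ell(Bh+wu,y)=\sum_{j\ge0}c_j(h,y)u^j,\qquad |c_j(h,y)|\le1. \tag{3}$$

Set

$$R=\frac{2B}{w},\qquad \mu=R^{-2},\qquad r=\frac\mu2,\qquad n=\lceil\log_2T\rceil,$$

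$$\Psi=\log\big(1+2T(n+1)|\mathcal E_\mu|\big),\qquad \eta=\sqrt{\Psi/T}.$$

Define $z_t^e=(k(x_t,\cdot),-h_t^e)/\sqrt2$ in $\mathcal K=\mathcal H\oplus\mathbb R$. For $0\le j\le n$, let $p=\lfloor j/2\rfloor$ and $q=\lceil j/2\rceil$. On $\mathcal K^{\otimes p}\oplus\mathcal K^{\otimes q}$, define the operator

$$Z_t^{e,j}=\xi_1\xi_2^{\top}+\xi_2\xi_1^{\top},\qquad \xi_1=((z_t^e)^{\otimes p},0),\quad \xi_2=(0,(z_t^e)^{\otimes q}).$$

It is symmetric and has norm at most 1. Put $\eta_j=\eta r^{-p}$, and call $j$ *active* if $\eta_j\le1/4$. Let $\mathcal A$ be a grid in $[-B,B]$ with mesh at most $w/T$.

**Algorithm 1:** Online kernel regression with an analytic loss.

Start with $M=0$, and with $W^{e,j}=0$ for all experts $e$ and active $j$. For $t=1,\dots,T$:

1. Receive $x_t$. Compute $\lambda=\eta e^M$ and
$$F(y)=\sum_{e,j}\eta_j\,c_j(h_t^e,y)\operatorname{tr}\big(\exp(W^{e,j})Z_t^{e,j}\big).$$
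2. Find a saddle point $(\pi_t,\nu_t)$ of the game on $\mathcal A\times Y$ with payoff $P(a,y)=\lambda\ell(a,y)-F(y)$, where $a$ minimizes.
3. Predict from $\pi_t$ and receive $y_t$.
4. Compute
$$b_t=\mathbb E_{\pi_t}\ell(a,y_t)-\mathbb E_{\pi_t}\mathbb E_{\nu_t}\ell(a,y),\qquad d_t^{e,j}=\mathbb E_{\nu_t}c_j(h_t^e,y)-c_j(h_t^e,y_t).$$
5. Add $\eta b_t-\eta^2b_t^2$ to $M$. Add $A-A^2$ to $W^{e,j}$, where $A=\eta_jd_t^{e,j}Z_t^{e,j}$.

Each operator has rank at most $2T$ and can be handled through the inner products $\langle z_i^e,z_t^e\rangle$. Step 2 is a linear program. The running time is therefore $|Y|^{O(1)}T^{O(R^4)}$.

### 4.3. Convergence of the Algorithm

**Theorem 1.** *For every kernel, every stream with labels in $Y$ and every $f\in\mathcal H_B$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\big[\mathbb E_{\pi_t}\ell(a,y_t)-\ell(f(x_t),y_t)\big]\le30R\sqrt{T\Psi}=O\big(R^3\sqrt{T\log T}\big).$$

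**Proof.** If $\eta>1/4$, the left side is at most $2T<8\sqrt{T\Psi}$. We may therefore assume $\eta\le1/4$.

*Step 1: a potential that never increases.* Fix the realized stream. Restrict each $W^{e,j}$ to the span of the vectors $\xi_1,\xi_2$ from all $T$ rounds, which has dimension at most $2T$. Let

$$\Phi=e^M+\sum_{e,j}\operatorname{tr}\exp(W^{e,j}).$$

Initially $\Phi\le e^\Psi$. Since $|b_t|\le2$ and $|d_t^{e,j}|\le2$, we have $|\eta b_t|\le\frac12$ and $\|A\|\le\frac12$.

For $|u|\le\frac12$, we have $e^{u-u^2}\le1+u$. Together with the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$, this gives

$$\operatorname{tr}e^{W+A-A^2}\le\operatorname{tr}e^W+\operatorname{tr}(e^WA).$$

In round $t$, the potential thus increases by at most

$$\lambda b_t+\mathbb E_{\nu_t}F-F(y_t)=\mathbb E_{\pi_t}P(a,y_t)-\mathbb E_{\pi_t}\mathbb E_{\nu_t}P\le0.$$

At the end, $M\le\Psi$, and every eigenvalue of every $W^{e,j}$ is at most $\Psi$. In particular,

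$$\sum_tb_t\le\Psi/\eta+4\eta T=5\sqrt{T\Psi}. \tag{4}$$

*Step 2: the expert that tracks $f$.* Take $e$ from Lemma 1 and drop it from the notation. Put $v=(f/B,1)/\sqrt2$ and $s_t=\langle v,z_t\rangle$. Then

$$\|v\|\le1,\qquad |s_t|\le r,\qquad f(x_t)=Bh_t+wRs_t.$$

We claim that, for all $j\le n$,

$$\sum_td_t^js_t^j\le8\sqrt{T\Psi}\;r^{p}. \tag{5}$$

Here $d_t^j$ stands for $d_t^{e,j}$, while $s_t^j$ is a power.

Suppose that $j$ is active. The vector $V=(v^{\otimes p},v^{\otimes q})/\sqrt2$ satisfies

$$\|V\|\le1,\qquad \langle V,Z_t^jV\rangle=s_t^j,\qquad \|Z_t^jV\|^2\le r^{2p}.$$

The inequality $\langle V,W^jV\rangle\le\Psi$ then gives

$$\sum_td_t^js_t^j\le\Psi/\eta_j+4\eta_jTr^{2p}=5\sqrt{T\Psi}\,r^p.$$

If $j$ is inactive, then $r^p<4\eta$, and the sum is at most $2Tr^{2p}\le8\sqrt{T\Psi}\,r^p$. This proves (5).

*Step 3: the regret.* Since $\lambda>0$, the distribution $\pi_t$ minimizes the expected loss under $\nu_t$ over $\mathcal A$. By (3), $\ell$ is $(1/w)$-Lipschitz on $[-B,B]$. Hence

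$$\mathbb E_{\pi_t}\mathbb E_{\nu_t}\ell\le\mathbb E_{\nu_t}\ell(f(x_t),y)+1/T.$$

Since $|Rs_t|\le1/4$, truncating (3) at degree $n$ causes an error of at most $1/T$. Therefore

$$\mathbb E_{\pi_t}\ell(a,y_t)-\ell(f(x_t),y_t)\le b_t+\sum_{j\le n}R^jd_t^js_t^j+\frac3T.$$

Finally, $R^2r=1/2$ and $R\ge2$, so $\sum_jR^jr^{\lfloor j/2\rfloor}\le2(1+R)\le3R$. Summing over $t$ and using (4) and (5) proves the theorem. □

The factor $r^{p}$ in (5) is the essential gain. It offsets the growth $R^j$ of the Taylor terms, which is what inflates the sample size in [8].

For example, the loss $|(1+e^{-4La})^{-1}-y|$ of [8], with $y\in\{0,1\}$ and $L\ge1$, meets our conditions with $B=1$ and $w=\pi/(8L)$. Online-to-batch conversion gives expected excess risk $\alpha$ from $\tilde O(L^6/\alpha^2)$ examples, in place of $(L/\alpha)^{O(L)}$. The time remains polynomial for fixed $L$, although its exponent grows to $O(L^4)$.

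**Theorem 2.** *For every kernel, the following regret bounds are attained in polynomial time.*

(a) *$O(T/\log T)$ on arbitrary streams. This improves to $O(T/\log^2T)$ if $\rho(u)-Cu^2$ is concave for some $C$.*

(b) *$O(T/\log^{m+1}T)$ on noisy streams, if $\rho^{(m+1)}$ is a finite measure.*

(c) *$O\big(T\,S(\frac{\log T}{8B})^{1/2}+T^{4/5}\big)$ on arbitrary streams, if $\rho$ is saturating.*

(d) *$O(\sqrt{T\log T})$ on arbitrary streams, if $\rho$ has a bounded holomorphic extension to a strip around $\mathbb R$.*

*In (a)–(c), the exponent of the running time is an absolute constant.*

**Proof.** Let $g$ be real on $\mathbb R$ and holomorphic for $|\operatorname{Im}z|<w\le B$, with $|g'|\le G$ there. The loss

$$\ell(a,y)=\frac{g(a-y)-g(-y)}{2GB}$$

meets the conditions of Section 4.2. Rounding $y$ to a grid of mesh $B/T$ changes $\ell$ by at most $1/T$ and leaves $O(T^2)$ labels. Theorem 1 therefore gives regret $O(GBR^3\sqrt{T\log T})$ for the loss $g$. Taking $g=\rho$ on a narrower strip proves (d).

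For the other parts, take $\Omega=(\log T)/(4B)$ and $w=B$, so that $R=2$. By Property 1, both surrogates have $G=O(T^{1/4})$, and hence regret $O(T^{4/5})$.

For (a), use $g=\rho*J_\Omega$ and add independent noise of density $J_\Omega$ to each prediction. The learner's expected $\rho$-loss is then exactly its $g$-loss. The comparator's $g$-loss is bounded by Property 2(a) or 2(b).

For (b) and (c), use $g=\rho*K_\Omega$. Passing from $g$ to $\rho$ costs at most $2T\|\rho-g\|_\infty$. On noisy streams, it costs at most $2\Gamma T\|\rho-g\|_1$ in expectation. Apply Property 2(c) and 2(d). □

The next result gives a condition on the comparator alone that restores the square-root rate for piecewise linear losses.

**Theorem 3.** *Let $\rho$ be polygonal with Lipschitz constant $G$, and let $0<r\le B$. Let $n_+(f)$ count the rounds in which $f(x_t)-y_t$ is within $2r$ of a convex knot, and define $n_-(f)$ likewise for concave knots. There is an algorithm with running time $T^{O(B^2/r^2)}$ such that, on arbitrary streams and for all $f\in\mathcal H_B$,*

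$$\mathrm{Reg}_T(f)\le O\Big(\frac{GB^2}{r}\sqrt{T\log T}\Big)+2Gr\min\{n_+(f),n_-(f)\}.$$

**Proof.** Use the experts $\mathcal E_{r/B}$, with windows $I_t=[Bh_t^e-r,Bh_t^e+r]$. Let $\Pi_t$ be the projection onto $I_t$, and let $\psi_t(a)=\rho(a-y_t)$.

Attach two learners to each expert. The first takes $\tilde\psi_t$ to be the chord of $\psi_t$ over $I_t$. The second takes $\tilde\psi_t$ to be the greatest convex minorant of $\psi_t$ on $I_t$. In both cases, $|\tilde\psi_t-\psi_t|\le2Gr$ on $I_t$. As in [23], extend this function to

$$F_t(a)=\tilde\psi_t(\Pi_ta)+G\operatorname{dist}(a,I_t),$$

which is convex and $G$-Lipschitz. Projected gradient descent over $\mathcal H_B$ on the losses $q\mapsto F_t(q(x_t))$ produces iterates $q_t$ with regret at most $GB\sqrt T$ [15]. Put $a_t=\Pi_tq_t(x_t)$.

Now consider the expert of Lemma 1, whose windows contain $f(x_t)$.

- The first learner predicts a random endpoint of $I_t$ with mean $a_t$. Its expected loss is $\tilde\psi_t(a_t)\le F_t(q_t(x_t))$. Moreover, $F_t(f(x_t))\le\psi_t(f(x_t))$ unless $\psi_t$ has a convex knot in $I_t$.
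- The second learner predicts $a_t$. Its loss is at most $F_t(q_t(x_t))$ unless $\psi_t$ has a concave knot in $I_t$. For this learner, $F_t(f(x_t))\le\psi_t(f(x_t))$ always holds.

Each exceptional round costs at most $2Gr$. All predictions lie in $[-2B,2B]$, so exponential weights over all the learners adds regret $O(GB\sqrt{T\log(2|\mathcal E_{r/B}|)})$ [24]. □

For TIPL, it thus suffices that the comparator's residuals stay away from the two truncation points, or that they stay away from the two edges of the insensitive band.

## 5. Lower Bounds

Throughout this section, Assumption 1 holds and $k(x,x')=\exp(-\kappa\|x-x'\|^2)$ for a fixed $\kappa>0$. We fix an arbitrary polynomial-time algorithm, whose predictions may be any real numbers. Constants may depend on this algorithm and on $\kappa$, and $T$ is large. All the hard streams are i.i.d.

### 5.1. The Reduction

Map each $x$ in the unit ball to $\tilde x=(x,\sqrt{1-\|x\|^2})$ on the unit sphere. The power series of $k$ shows that $z\mapsto\langle\mathbf a,z\rangle e^{-\kappa\|z\|^2}$ has norm $\|\mathbf a\|/\sqrt{2\kappa}$. For each $b>0$, there is therefore $f_{\mathbf v}\in\mathcal H$ with

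$$f_{\mathbf v}(\tilde x)=b\langle\mathbf v,x\rangle,\qquad \|f_{\mathbf v}\|\le c_\kappa b,\qquad c_\kappa=e^\kappa/\sqrt{2\kappa}.$$

Write $u=b\langle\mathbf v,x\rangle$ and $\omega=D/b$.

Let $\nu$ be a probability density on $[-\Lambda,\Lambda]$. Define its risk $\mathcal R(a)=\int\rho(a-y)\nu(y)dy$, and let $\mathcal R_*=\inf_a\mathcal R(a)$. Let $0\le\nu_1\le\nu$ satisfy $\hat\nu_1(\omega)=0$, and fix a phase $\vartheta$. The *planted stream* has inputs $\tilde x$ and conditional label density

$$\nu(y)+\beta\nu_1(y)\cos(\omega(u-y)+\vartheta). \tag{6}$$

**Lemma 2.** *Suppose that $\rho$ is saturating, or that $\rho$ is polygonal and $\Lambda=O(1)$. Suppose also that $\Lambda\le T$ and that, for every $\mathbf v$, the expected loss of $f_{\mathbf v}$ under (6) is at most $\mathcal R_*-\Delta$, where $\Delta\ge1/T$. If $D\ge C\log T$ for a sufficiently large constant $C$, then $\mathbb E\,\mathrm{Reg}_T(f_{\mathbf v})\ge\Delta T/2$ on the planted stream for some $\mathbf v$.*

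**Proof.** Given a CLWE sample $(x,\zeta)$, draw $y$ from the density

$$\nu(y)+\nu_1(y)\cos(\zeta-\omega y+\vartheta).$$

This is a probability density because $\hat\nu_1(\omega)=0$. Feed the pairs $(\tilde x,y)$ to the algorithm. In the polygonal case, clip its predictions to $[-\Lambda,\Lambda]$, which cannot increase its loss. All losses are now $O(1)$.

In the null case, (2) shows that $y$ has density $\nu$ and is independent of $x$. The algorithm's expected average loss is then at least $\mathcal R_*$.

In the planted case, (2) shows that $y$ has density (6). If the conclusion failed for every $\mathbf v$, the expected average loss would be at most $\mathcal R_*-\Delta/2$.

By Hoeffding's inequality, $O(T^2)$ independent runs would distinguish the two cases. The parameters and a table of the loss can be supplied as advice. The total time is $(TD)^{O(1)}$, which is at most $e^{c_0D}$ when $C$ is large. This contradicts Assumption 1. □

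### 5.2. Saturating Losses

**Theorem 4.** *Let $\rho$ be saturating. On noisy streams with $\Gamma=1$, the regret is at least*

(a) *$cT\,S(C\log T)^2$, whenever $S(C\log T)\ge C/\sqrt T$;*

(b) *$cT/\log^{m+1}T$, if $\rho$ is truncated of order $m$. In this case, dimension $O(\log T)$ suffices.*

**Proof.** Take $b=B/c_\kappa$. Choose a frequency $\omega\ge C\log T$ with $H:=|\hat\varphi(\omega)|>0$, and put $D=b\omega$. Choose $\vartheta$ so that $\int\varphi(v)\cos(\omega v+\vartheta)dv=H$.

Let $\Lambda\ge1$ be a multiple of $\pi/\omega$ with

$$\int_{|v|>\Lambda-b}\varphi(v)\,dv\le H/8.$$

We can take $\Lambda=O(1/H)$ in general, and $\Lambda=O(1)$ if $\varphi$ has compact support. Let $\nu=\nu_1$ be uniform on $[-\Lambda,\Lambda]$. Then $\hat\nu_1(\omega)=0$, and the density (6) is at most 1.

Since $\varphi\ge0$, we have $\mathcal R_*\ge\rho_\infty-\|\varphi\|_1/(2\Lambda)$. On the other hand, for $|u|\le b$,

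$$\int_{-\Lambda}^{\Lambda}\varphi(u-y)\big[1+\beta\cos(\omega(u-y)+\vartheta)\big]dy\ \ge\ \|\varphi\|_1+\beta H-\frac H4\ \ge\ \|\varphi\|_1+\frac H4.$$

We may therefore take $\Delta=H/(8\Lambda)$ in Lemma 2. Choosing $\omega$ with $H\ge S(C\log T)/2$ proves (a).

For (b), let $\varphi^{(m)}$ have nonzero jumps $j_l$ at the distinct points $z_l$. Integration by parts gives

$$\hat\varphi(\omega)=(i\omega)^{-m-1}\sum_lj_le^{-i\omega z_l}+O(\omega^{-m-2}).$$

The mean square of this exponential sum over $[\Omega,2\Omega]$ tends to $\sum_lj_l^2>0$. Some $\omega\in[C\log T,2C\log T]$ therefore has $H\ge c/\log^{m+1}T$. Since $\Lambda=O(1)$, part (b) follows. □

### 5.3. Piecewise Linear Losses

For an unbounded loss, uniform labels no longer produce a flat risk. Instead, we cancel a convex knot against a concave one.

**Theorem 5.** *Let $\rho$ be polygonal and not convex. In dimension $O(\log T)$:*

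(a) *the regret on noisy streams is at least $cT/\log^2T$, provided that $\Gamma$ exceeds a constant depending on $\rho$;*

(b) *the regret on arbitrary streams is at least $cT/\log^{3/2}T$;*

(c) *for every fixed $C_{\rm reg}>0$, the regret for the loss $\frac12\|f\|^2+C_{\rm reg}\rho(f(x)-y)$, against the best $f\in\mathcal H$, is at least $cT/\log^3T$ in expectation on some stream.*

**Proof.** *Step 1: a risk with a flat global minimum.* Let $[e_1,e_2]$ be the zero set of $\rho$. Let the slope be $-q_1<0$ just to its left and $q_2>0$ just to its right. Choose a knot $z_1$ with slope jump $j_1>0$ and a knot $z_2$ with slope jump $-j_2<0$. Let $4a_0$ be the least distance between two knots.

Take small constants $s\le a_0/3$ and $\theta>0$. Let $\xi$ have a density $Q$ supported in $[-\sigma,\sigma]$, where $\sigma\le s$. Define $\nu$ by letting $-y$ be

- uniform on $[e_1-3s,e_1-s]$, with probability $p_1$;
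- uniform on $[e_2+s,e_2+3s]$, with probability $p_2$;
- equal to $z_1-\xi$, with probability $\theta j_2$;
- equal to $z_2-\xi$, with probability $\theta j_1$.

On $[-a_0,a_0]$, the last two components contribute $\theta j_2j_1Q(a)-\theta j_1j_2Q(a)=0$ to $\mathcal R''(a)$. Their contribution to $\mathcal R$ is thus affine there, with slope $O(\theta)$.

The first two components contribute a convex function on $[-a_0,a_0]$. On $[-s,s]$, it has constant slope $p_2q_2-p_1q_1$. Choose $p_1$ and $p_2$ so that the total mass is 1 and the total slope on $[-s,s]$ is zero. For small $\theta$, both are bounded below by positive constants.

Now $\mathcal R$ is convex on $[-a_0,a_0]$ and constant on $[-s,s]$, with value $O(s+\theta)$. For $|a|\ge a_0$, monotonicity of $\rho$ gives $\mathcal R(a)\ge a_0\min\{p_1q_1,p_2q_2\}$. Fix $s$ and $\theta$ small enough, depending only on $\rho$. Then

$$\mathcal R(a)=\mathcal R_*\qquad\text{for all }|a|\le s. \tag{7}$$

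*Step 2: the comparator's gain.* Let $b\le s$, and let $\sigma\ge4b/\sqrt D$ be a multiple of $4\pi/\omega$. Take $Q$ to be the density of a sum of four independent uniform variables on $[-\sigma/4,\sigma/4]$. Then $\hat Q$ has a zero of order four at $\omega$, so $Q(\xi)e^{-i\omega\xi}$ integrates every affine function to zero.

Let $\nu_1$ be the fourth component of $\nu$, and let $\vartheta=\pi-\omega z_2$. For $|v|\le2s$, the function $\rho(z_2+v)$ equals an affine function minus $j_2\max\{v,0\}$. By (6) and (7), the expected loss of $f_{\mathbf v}$ is

$$\mathcal R_*+\beta\theta j_1j_2\,\mathbb E\operatorname{Re}I(u),\qquad I(u)=\int_0^\infty vQ(u-v)e^{i\omega v}dv.$$

For $|u|>\sigma$, we have $I(u)=0=Q(u)$. For $|u|\le\sigma$, put $G(v)=vQ(u-v)$. Then

$$G(0)=0,\qquad G'(0)=Q(u),\qquad |G''(0)|+\|G'''\|_{L^1(0,\infty)}=O(\sigma^{-2}).$$

Three integrations by parts give, uniformly in $u$,

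$$I(u)=-Q(u)/\omega^2+O(\omega^{-3}\sigma^{-2}).$$

By (2) and Chebyshev's inequality, $|u|\le\sigma/2$ with probability at least $1/2$. Hence $\mathbb EQ(u)\ge c/\sigma$. Since $\omega\sigma\ge4\sqrt D$ is large, the error term is negligible. We may therefore take

$$\Delta=\frac{c}{\omega^2\sigma}=\frac{c\,b^2}{D^2\sigma}, \tag{8}$$

where $c$ depends only on $\rho$.

*Step 3: the choice of scales.* Put $D=C\log T$ and apply Lemma 2.

For (a), take $b=\min\{s,B/c_\kappa\}$ and $\sigma\in[s/2,s]$. The label density is bounded by a constant depending on $\rho$, and (8) is of order $D^{-2}$.

For (b), keep this $b$ and take $\sigma\in[4b/\sqrt D,8b/\sqrt D]$. Then $\Delta\ge c'bD^{-3/2}$, with $c'$ independent of $b$.

For (c), use the same rule for $\sigma$, with $b=c_1D^{-3/2}$. The learner's penalty is non-negative, and the comparator's is at most $c_\kappa^2b^2/2$. The expected regularized regret is therefore at least

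$$\frac T2\big(C_{\rm reg}\Delta-c_\kappa^2b^2\big)\ge\frac{T}{2D^3}\big(C_{\rm reg}c'c_1-c_\kappa^2c_1^2\big).$$

Choose $c_1=C_{\rm reg}c'/(2c_\kappa^2)$. □

### 5.4. Optimal Rates

We call a rate *optimal* if some polynomial-time algorithm attains it and every polynomial-time algorithm incurs a positive constant multiple of it for all large $T$.

**Corollary 1.** *Assume Assumption 1. Consider the Gaussian kernel with unrestricted input dimension, a fixed $B>0$, and a sufficiently large fixed $\Gamma$.*

(a) *For a truncated loss of order $m$, the optimal regret on noisy streams is $T/\log^{m+1}T$.*

(b) *A convex polygonal loss admits regret $O(\sqrt T)$. For every other polygonal loss, the optimal regret on noisy streams is $T/\log^2T$.*

(c) *For the truncated squared loss, the optimal regret on arbitrary streams is $T/\log^2T$.*

(d) *A saturating loss admits polynomial-time regret $O(T^{1-c})$ on arbitrary streams, for some $c>0$, if and only if it has a bounded holomorphic extension to a strip. It then admits regret $O(\sqrt{T\log T})$.*

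**Proof.** Part (a) combines Theorems 2(b) and 4(b). Part (b) combines [15] with Theorems 2(b) and 5(a).

For (c), the function $\min\{u^2,\delta^2\}-u^2$ is concave, so Theorems 2(a) and 4(b) apply.

For (d), sufficiency is Theorem 2(d). Conversely, regret $O(T^{1-c})$ and Theorem 4(a) force $S(C\log T)=O(T^{-c'})$ for some $c'>0$. Thus $\hat\varphi$ decays exponentially, and Fourier inversion gives the extension. □

A non-constant analytic function cannot be constant on an interval. Under Assumption 1, part (d) therefore shows that no saturating loss with an insensitive band admits polynomial-time regret $O(T^{1-c})$.

## 6. Conclusions

Under the exponential hardness of CLWE, the smoothness of a saturating loss determines how well it can be learned in polynomial time. On noisy streams, each additional derivative of a truncated loss gains exactly one factor of $\log T$. Analyticity in a strip restores the square-root rate, up to a logarithm. For TIPL, the optimal regret on noisy streams is $T/\log^2T$, and a margin condition on the comparator gives $O(\sqrt{T\log T})$.

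The results have several limitations. The lower bounds are conditional, and they say nothing about a fixed input dimension. The algorithms are randomized, their predictions need not come from a function in $\mathcal H_B$, and their running-time exponents are too large for direct use.

For TIPL with arbitrary labels, we have not closed the gap between $T/\log^{3/2}T$ and $T/\log T$. Closing it is a natural next problem.

## References

1. Shan, X.; Zhang, Z.; Li, X.; Xie, Y.; You, J. Robust online support vector regression with truncated ε-insensitive pinball loss. *Mathematics* **2023**, *11*, 709.
2. Liang, X.; Zhang, Z.; Song, Y.; Jian, L. Kernel-based online regression with canal loss. *Eur. J. Oper. Res.* **2022**, *297*, 268–279.
3. Rakhlin, A.; Sridharan, K.; Tewari, A. Online learning via sequential complexities. *J. Mach. Learn. Res.* **2015**, *16*, 155–186.
4. Mei, S.; Bai, Y.; Montanari, A. The landscape of empirical risk for non-convex losses. arXiv:1607.06534.
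5. Guo, Z.-C.; Christmann, A.; Shi, L. Optimality of robust online learning. arXiv:2304.10060.
6. Ben-David, S.; Simon, H.U. Efficient learning of linear perceptrons. In Proceedings of NIPS, 2000.
7. Zhang, Y.; Lee, J.D.; Wainwright, M.J.; Jordan, M.I. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.
8. Shalev-Shwartz, S.; Shamir, O.; Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* **2011**, *40*, 1623–1646.
9. Goel, S.; Kanade, V.; Klivans, A.; Thaler, J. Reliably learning the ReLU in polynomial time. In Proceedings of COLT, 2017.
10. Bruna, J.; Regev, O.; Song, M.J.; Tang, Y. Continuous LWE. In Proceedings of STOC, 2021.
11. Gupte, A.; Vafa, N.; Vaikuntanathan, V. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In Proceedings of FOCS, 2022.
12. Song, M.J.; Zadik, I.; Bruna, J. On the cryptographic hardness of learning single periodic neurons. In Proceedings of NeurIPS, 2021.
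13. Diakonikolas, I.; Kane, D.M.; Ren, L. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In Proceedings of ICML, 2023.
14. Diakonikolas, I.; Kane, D.M.; Pittas, T.; Zarifis, N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In Proceedings of COLT, 2021.
15. Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In Proceedings of ICML, 2003.
16. Suggala, A.S.; Netrapalli, P. Online non-convex learning: Following the perturbed leader is optimal. In Proceedings of ALT, 2020.
17. Barakat, A.; Kontogiannis, A.; Pollatos, V.; Panageas, I.; Varvitsiotis, A. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373.
18. Ben-David, S.; Pál, D.; Shalev-Shwartz, S. Agnostic online learning. In Proceedings of COLT, 2009.
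19. Hazan, E.; Kale, S.; Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In Proceedings of COLT, 2012.
20. Vovk, V.; Takemura, A.; Shafer, G. Defensive forecasting. In Proceedings of AISTATS, 2005.
21. Bernstein, A.; Shimkin, N. Response-based approachability with applications to generalized no-regret problems. *J. Mach. Learn. Res.* **2015**, *16*, 747–773.
22. Boas, R.P. *Entire Functions*; Academic Press: New York, NY, USA, 1954; Section 6.7.
23. Cutkosky, A.; Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. In Proceedings of COLT, 2018.
24. Cesa-Bianchi, N.; Lugosi, G. *Prediction, Learning, and Games*; Cambridge University Press: Cambridge, UK, 2006.
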